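\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Sc}{\overline{S}}
\newcommand{\noise}{O(\|\eta'\|)}

\begin{document}

\title{Sharp Regularization Thresholds for Newton-Type Optimal Thresholding Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Newton-type optimal thresholding algorithms NTOT, NTROT and NTROTP of Meng and Zhao recover sparse signals by means of the regularized Hessian $A^TA+\epsilon I$. Their known guarantees force the ratio $\kappa=(\epsilon+\sigma_1^2)/(\epsilon+\sigma_m^2)$ to be close to one, where $\sigma_1,\sigma_m$ are the extreme singular values of $A$. The Newton step is then nearly a gradient step. In this paper we prove stable recovery for every $\epsilon>0$, and we determine how the admissible restricted isometry constant depends on $\kappa$. As $\kappa\to\infty$, the worst-case threshold is $(1+o(1))\sqrt{2/\kappa}$ for NTOT and $(1+o(1))\,2/\kappa$ for NTROT and NTROTP. Counterexamples show that both the exponents and the constants are exact. For $\kappa$ near one, the condition $\delta_{2k}<0.5349$ for NTOT improves to $\delta_{2k}<7/9$, which is optimal over all choices of the parameters. The conditions $\delta_{3k}<0.2119$ and $\delta_{3k}<0.2$ for the other two algorithms improve to $\delta_{3k}<1/2$.
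\end{abstract}

\section{Introduction}

A basic task in compressed sensing is to reconstruct a nearly $k$-sparse signal $x\in\R^n$ from measurements $y=Ax+\eta$, where $A\in\R^{m\times n}$, $m<n$, and $\eta$ is noise \cite{FR}. The usual model for this task is
\[
\min_z\{\|y-Az\|_2^2:\ \|z\|_0\le k\}.
\]
Thresholding methods alternate a descent step for this objective with a step that restores sparsity. Their guarantees are commonly stated through the restricted isometry constants (RICs) $\delta_q$ of $A$.

Iterative hard thresholding \cite{BD} and hard thresholding pursuit \cite{F} keep the $k$ largest entries of a gradient step. Optimal $k$-thresholding, due to Zhao \cite{Z}, keeps the $k$ entries that fit the data best. This operator and its convex relaxation were studied further in \cite{ZL,SZZ}.

Meng and Zhao replaced the gradient by the direction $(A^TA+\epsilon I)^{-1}A^T(y-Ax^p)$, first with hard thresholding \cite{MZ0} and then with optimal thresholding \cite{MZ}. The three algorithms of \cite{MZ} are called NTOT, NTROT and NTROTP. They were shown to converge when $\delta_{2k}<0.5349$, $\delta_{3k}<0.2119$ and $\delta_{3k}<0.2$, respectively, provided that the stepsize is suitable and
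\begin{equation}\label{old}
\epsilon>\max\Big\{\sigma_1^2,\ \Big(\frac{\sigma_1^2-\sigma_m^2}{c}-1\Big)\sigma_1^2\Big\}.
\end{equation}
Here $\sigma_1,\sigma_m$ are the largest and smallest singular values of $A$, and $c\in(0,1)$ depends on the RICs.

Bian et al.\ \cite{B} pointed out that so large an $\epsilon$ may cancel the benefit of the Hessian. For a nonnegative hard thresholding method they allowed every $\epsilon>0$, at the price of assuming $\delta_{3k}+\sigma_1^2-\sigma_m^2<(\sqrt5-1)/2$. Other recent methods confine the Newton step to a small subspace \cite{MZ2,SMZ}. The departure of the Newton-type step from a gradient step is measured by
\begin{equation}\label{kappa}
\kappa=\frac{\epsilon+\sigma_1^2}{\epsilon+\sigma_m^2}.
\end{equation}
Both \eqref{old} and the assumption in \cite{B} imply $1-1/\kappa<1/\sigma_1^2$. Since $\sigma_1^2\ge(1-\delta_1)n/m$, they cover only $\kappa=1+O(m/n)$ when $m\ll n$.

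The aim of this paper is to find how much regularization the algorithms of \cite{MZ} really need. The algorithms are left unchanged. The table lists the resulting bounds on the RIC.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
 & NTOT ($\delta_{2k}$) & NTROT, NTROTP ($\delta_{3k}$)\\
\hline
Recovery under \eqref{old}, from \cite{MZ} & $0.5349$ & $0.2119,\ 0.2$\\
Recovery for $\kappa$ near $1$ & $7/9$ & $1/2$\\
Recovery for every $\kappa$ & $\sqrt2/(\sqrt\kappa+5)$ & $2/(\sqrt\kappa+5)^2$\\
Counterexamples above & $\min\{7/9,\sqrt{2\kappa-1}/\kappa\}$ & $2/(\kappa-3)$, for $\kappa>5$\\
\hline
\end{tabular}
\end{center}
The last two rows agree to leading order as $\kappa\to\infty$. In particular, the convex relaxation changes the exponent of $\kappa$.

We use three ideas from earlier work: comparison with the true support \cite{Z}, the estimate for a pursuit step \cite{F}, and the representation of a vector as an average of sparse vectors \cite{CZ}. The new ingredients are a modified error functional for NTOT, an exchange argument that bounds the spurious entries left by the relaxation, and the counterexamples.

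Section 2 recalls the algorithms. Section 3 proves the guarantees for noisy measurements. Section 4 gives the counterexamples and ends with the main result, Theorem \ref{main}.

\section{Algorithms}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\otimes$ for the entrywise product, $\mathbf e$ for the all-ones vector, and $e_i$ for the coordinate vectors. For an index set $\Omega$ with complement $\overline\Omega$, the vector $z_\Omega$ equals $z$ on $\Omega$ and vanishes elsewhere. When it is multiplied by a submatrix, we read it as a subvector. The set ${\cal L}_k(z)$ consists of exactly $k$ indices of largest magnitude in $z$. All ties may be broken arbitrarily.

Each algorithm takes $\epsilon>0$, a stepsize $\lambda>0$ and a $k$-sparse initial point $x^0$. An iteration starts by computing
\[
u^p=x^p+\lambda(A^TA+\epsilon I)^{-1}A^T(y-Ax^p).
\]

\paragraph{Algorithm 1 (NTOT).} Let $w^p$ minimize $\|y-A(u^p\otimes w)\|$ over $w\in\{0,1\}^n$ with $\mathbf e^Tw=k$. Set $x^{p+1}=u^p\otimes w^p$.

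\paragraph{Algorithm 2 (NTROT).} Let $w^p$ minimize the same function over $w\in[0,1]^n$ with $\mathbf e^Tw=k$. Set $T^+={\cal L}_k(u^p\otimes w^p)$ and $x^{p+1}=(u^p\otimes w^p)_{T^+}$.

\paragraph{Algorithm 3 (NTROTP).} Find $T^+$ as in NTROT. Let $x^{p+1}$ minimize $\|y-Az\|$ over the vectors $z$ supported in $T^+$.

\medskip
The parameters enter our analysis through
\[
a=\frac{\lambda}{\epsilon+\sigma_1^2},\qquad b=\frac{\lambda}{\epsilon+\sigma_m^2}=\kappa a,\qquad
N=\lambda(AA^T+\epsilon I)^{-1},\qquad M=A^TNA.
\]
We have $u^p=x^p+A^TN(y-Ax^p)$ and
\begin{equation}\label{order}
aI\preceq N\preceq bI,\qquad aA^TA\preceq M\preceq bA^TA,\qquad \|M\|\le\lambda.
\end{equation}

\section{Theoretical Analysis}

Put $\Delta=A^TA-I$. We use the following form of the definition in \cite{CT}.

\begin{definition}
The RIC of order $q$ is $\delta_q=\max_{|\Omega|\le q}\|\Delta_{\Omega\Omega}\|$.
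\end{definition}

Let $y=Ax+\eta$, $S={\cal L}_k(x)$ and $\eta'=Ax_{\Sc}+\eta$, so that $y=Ax_S+\eta'$. The number $\delta\in(0,1)$ always denotes an upper bound on the relevant RIC, and $D=1-\delta^2$. Our goal is the estimate
\begin{equation}\label{goal}
\|x^p-x_S\|\le C\rho^p\|x^0-x_S\|+\tau\|\eta'\|\qquad(p\ge0),
\end{equation}
where $\rho<1$, $C$ and $\tau$ depend only on $\delta,a,b$. If $x$ is $k$-sparse and $\eta=0$, it gives linear convergence to $x$. The constants hidden in $\noise$ also depend only on $\delta,a,b$.

To study one iteration, we write $u=u^p$, $w=w^p$ and
\[
h=x^p-x_S,\qquad h^+=x^{p+1}-x_S,\qquad v=u-x_S,\qquad v^\circ=(I-M)h.
\]
Let $T$ be a set of $k$ indices containing the support of $x^p$.

Splitting an index set into $\ell$ blocks of size at most $k$ and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{blocks}
\|\Delta_{\Omega\Omega}\|\le\ell\,\delta_{2k}\quad\text{if }|\Omega|\le\ell k.
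\end{equation}
Since $v-v^\circ=A^TN\eta'$, it follows that
\begin{equation}\label{vnoise}
\|(v-v^\circ)_\Omega\|=\noise\quad\text{if }|\Omega|\le3k.
\end{equation}

\subsection{Analysis of NTOT with noisy measurements}

The first lemma is a form of the matrix Kantorovich inequality \cite{MO}. We include its short proof.

\begin{lemma}\label{schur}
Let $\delta_{2k}\le\delta$, $S\subseteq U$ and $|U|\le2k$. Put $G=(A^TA)_{UU}$, and let $\Sigma=((G^{-1})_{SS})^{-1}$ be its Schur complement on $S$. Then the eigenvalues of $\Sigma$ lie in $[1-\delta,1+\delta]$, and
\[
G_{SS}\preceq2I-D\Sigma^{-1}\preceq\Sigma/D.
\]
Every $\xi$ supported in $U$ satisfies $D\|A\xi_S\|^2\le\xi_S^T\Sigma\xi_S\le\|A\xi\|^2$.
\end{lemma}
\emph{Proof.} The eigenvalues of $G$ lie in $[1-\delta,1+\delta]$, and by interlacing so do those of $\Sigma$. On this interval $s+D/s\le2$, so $G+DG^{-1}\preceq2I$. The $S\times S$ block gives the first matrix inequality. The second follows from $(s-D)^2\ge0$. Finally, $\xi_S^T\Sigma\xi_S$ is the minimum of $\xi^TG\xi$ when $\xi_S$ is fixed. \hfill$\Box$

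\begin{theorem}\label{ot}
Let $\delta_{2k}\le\delta$ and let $\epsilon>0$ be arbitrary. Put $\beta=(1-a)/(1+a)$. The iterates of NTOT satisfy \eqref{goal} in each of the following cases.
\begin{itemize}
\item[(i)] $\dfrac{\delta^2}{1-\delta^2}(\epsilon+\sigma_1^2)<\lambda\le\epsilon+\sigma_m^2$. Here $\rho^2=(\beta+\delta^2)/D$.
\item[(ii)] $b\le1$, $\ \theta:=\dfrac{\beta-3\delta}{1+\delta}>0$, and $\rho^2:=\beta+\dfrac{\delta^2}{\theta(1-\delta)}<1$.
\item[(iii)] $\delta<7/9$ and $a,b\in[9/8-\zeta,\,9/8+\zeta]$, where $\zeta>0$ depends only on $\delta$.
\end{itemize}
\end{theorem}
\emph{Proof.} The optimality of $w$ gives
\begin{equation}\label{compare}
\|Ah^+\|\le\|A(u_W-x_S)\|+2\|\eta'\|\quad\text{whenever }|W|=k.
\end{equation}
Taking $W=S$ yields $\|Ah^+\|\le\|Av^\circ_S\|+\noise$. Let $U=S\cup T$, and let $G,\Sigma$ be as in Lemma \ref{schur}. For $s\in[a,1]$ we have $(1-s)^2\le\beta(1-s^2)$. Hence every symmetric $K$ with $aI\preceq K\preceq I$ satisfies
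\begin{equation}\label{beta}
\|\xi-K\xi\|^2\le\beta\big(\|\xi\|^2-\|K\xi\|^2\big)\quad\text{for all }\xi.
\end{equation}

(i) Take $K=G^{-1/2}M_{UU}G^{-1/2}$ and $\xi=G^{1/2}h$. Then $G^{1/2}v^\circ_U=\xi-GK\xi$. By \eqref{order}, \eqref{beta} and the Cauchy--Schwarz inequality,
\[
\|Av^\circ_U\|\le\|\xi-K\xi\|+\delta\|K\xi\|\le\sqrt{\beta+\delta^2}\,\|Ah\|.
\]
Lemma \ref{schur} now gives $\|Ah^+\|\le\rho\|Ah\|+\noise$. The inequality $\rho<1$ is equivalent to $a>\delta^2/D$. Iterating, and noting that each error is $2k$-sparse, we obtain \eqref{goal}.

(ii) We measure the error by
\[
\Phi(h)=\|Ah\|^2+\|h_{\Sc}\|^2,
\]
which lies between $(1-\delta)\|h\|^2$ and $(2+\delta)\|h\|^2$. Put $B=\operatorname{supp}(w)\setminus S$. Then $h^+_{\Sc}=v_B$, and therefore
\[
\Phi(h^+)^{1/2}\le\Psi^{1/2}+\noise,\qquad\text{where }\Psi=\|Av^\circ_S\|^2+\|v^\circ_B\|^2.
\]
Let $r=Ah$, $g=A^TNr$ and $\Omega=U\cup B$. Since $v^\circ=h-g$ and $\|h\|^2=\|r\|^2-\ip{h}{\Delta h}$,
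\begin{align*}
\Psi&\le\|v^\circ_\Omega\|^2+\ip{v^\circ_S}{\Delta v^\circ_S}\\
&=\|r\|^2-2\ip{r}{Nr}+\|g_\Omega\|^2+\ip{v^\circ_S-h}{\Delta(v^\circ_S+h)}.
\end{align*}
By \eqref{blocks}, $\|g_\Omega\|^2\le(1+3\delta)\|Nr\|^2$. We have $\|v^\circ_S\|\le\|h\|$ because $0\preceq M_{UU}\preceq2I$. Also $\|v^\circ_S-h\|^2=\|h_{\Sc}\|^2+\|g_S\|^2$. So the last inner product is at most
\[
2\delta\|h\|\,\|v^\circ_S-h\|\le\theta\|h_{\Sc}\|^2+\theta(1+\delta)\|Nr\|^2+\frac{\delta^2\|r\|^2}{\theta(1-\delta)}.
\]
The total coefficient of $\|Nr\|^2$ is $1+3\delta+\theta(1+\delta)=1+\beta$. Inequality \eqref{beta} with $K=N$ reads
\[
\|r\|^2-2\ip{r}{Nr}+(1+\beta)\|Nr\|^2\le\beta\|r\|^2.
\]
Hence $\Psi\le\rho^2\|r\|^2+\theta\|h_{\Sc}\|^2\le\rho^2\Phi(h)$, since $\theta<\beta<\rho^2$. This proves \eqref{goal}.

(iii) Put $c=9/8$, and now let $g=A^TAh$. Then $u=x^p-cg+A^T\xi$, where $\xi=(cI-N)Ah+N\eta'$. Applying \eqref{compare} with $W=T$ and with $W=S$ gives
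\begin{equation}\label{two}
\|Ah^+\|\le\min\big\{\|A(h-cg_T)\|,\ \|A(h-cg)_S\|\big\}+2\zeta\|Ah\|+\noise.
\end{equation}
The first candidate satisfies
\begin{equation}\label{candT}
\|A(h-cg_T)\|^2\le\|Ah\|^2-c_1\|g_T\|^2,\qquad c_1=c\,(2-c(1+\delta))>0.
\end{equation}

For the second, put $B=T\setminus S$. Eliminating $h_B$ gives $g_S=\Sigma h_S+G_{SB}G_{BB}^{-1}g_B$, with the last term absent if $B$ is empty. Lemma \ref{schur} and the bound $c\sqrt{1+\delta}\,\delta/(1-\delta)<6$ yield
\begin{equation}\label{candS}
\|A(h-cg)_S\|\le\rho_0\|Ah\|+6\|g_T\|,\qquad
\rho_0^2=\max_{|s-1|\le\delta}\frac{(2s-D)(1-cs)^2}{s^2}.
\end{equation}
Expansion verifies the identity
\[
s^2-(2s-D)(1-cs)^2=\tfrac{16}{81}(3cs-1)^2(2-cs)+\big(D-\tfrac{32}{81}\big)(1-cs)^2.
\]
Since $\delta<7/9$, we have $cs<2$ and $D>32/81$. The right side is thus positive, and $\rho_0<1$.

Put $t=(1-\rho_0)/12$. Use \eqref{candS} if $\|g_T\|\le t\|Ah\|$, and \eqref{candT} otherwise. The minimum in \eqref{two} is then at most $\rho_1\|Ah\|$, where
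\[
\rho_1=\max\big\{(1+\rho_0)/2,\ \sqrt{1-c_1t^2}\big\}<1.
\]
Taking $\zeta=(1-\rho_1)/4$ gives \eqref{goal} with $\rho=(1+\rho_1)/2$. \hfill$\Box$

\begin{corollary}\label{corot}
Let $\epsilon>0$ and $\lambda=\epsilon+\sigma_m^2$. Then NTOT satisfies \eqref{goal} if
\[
\delta_{2k}<\frac1{\sqrt{\kappa+1}}\qquad\text{or}\qquad\delta_{2k}\le\frac{\sqrt2}{\sqrt\kappa+5}.
\]
\end{corollary}
\emph{Proof.} Here $a=1/\kappa$, so the first condition is case (i). For the second, put $s=\sqrt\kappa$ and $\delta=\sqrt2/(s+5)$. If $s\le11$, then $\delta^2(s^2+1)<1$ and case (i) applies again. If $s>11$, then $\beta=1-2/(s^2+1)>3\delta$ and
\[
\theta(1-\delta)\ge\beta-5\delta\ge1-\frac8{s+5}>\frac{s^2+1}{(s+5)^2}=\frac{\delta^2}{1-\beta}.
\]
This is the condition in case (ii). \hfill$\Box$

\subsection{Analysis of NTROT and NTROTP with noisy measurements}

In this subsection $\delta_{3k}\le\delta$. We first recall the estimate for a pursuit step.

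\begin{lemma}[\cite{F}; see also {\cite[Lemma 3.1]{SMZ}}]\label{pursuit}
If $|T^+|\le k$ and $z^*$ minimizes $\|y-Az\|$ over the vectors supported in $T^+$, then
\[
\|z^*-x_S\|\le\frac{\|x_{S\setminus T^+}\|}{\sqrt D}+\frac{\sqrt{1+\delta}}{1-\delta}\|\eta'\|.
\]
\end{lemma}

For the solution $w$ of the relaxed problem, put
\[
z=u\otimes w,\qquad d=z-x_S,\qquad B=T^+\setminus S,\qquad P=\|d_S\|,\qquad Q=\|z_B\|.
\]
Let $E$ be the maximum of $\|v_W\|$ over $W\subseteq\Sc$ with $|W|\le k$, and let $R=(\|v_S\|^2+E^2)^{1/2}$. The next lemma bounds $P$ and $Q$. Its second part shows that the spurious entries of $z$ are small whenever weight can be moved to small entries of $u$.

\begin{lemma}\label{relax}
There is a number $\alpha$ with $0\le\alpha\le(\delta R+\sqrt{1+\delta}\|\eta'\|)/(1-\delta)$ such that:
\begin{itemize}
\item[(i)] $P^2+2Q^2\le R^2+\alpha^2$;
\item[(ii)] $Q\le\alpha+\|u_\Lambda\|$ for every set $\Lambda\subseteq\Sc$ of $k$ indices $j$ with $w_j<1$.
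\end{itemize}
\end{lemma}
\emph{Proof.} Define
\[
X=(P^2+E^2)^{1/2},\qquad Y=(\|d_S-v_S\|^2+E^2)^{1/2},\qquad\alpha=\delta X+\sqrt{1+\delta}\|\eta'\|.
\]
The vertices of the feasible set for $w$ are the indicator vectors of the $k$-element sets. So $d_{\Sc}$ is a convex combination of vectors $v_W$ with $W\subseteq\Sc$ and $|W|\le k$. Thus $d$ and $d-v_S$ are convex combinations of vectors supported in sets $S\cup W$, with norms at most $X$ and $Y$, respectively.

Write $g=A^T(Az-y)=d+f$, where $f=\Delta d-A^T\eta'$. The two representations and $\delta_{3k}\le\delta$ give
\begin{equation}\label{f}
\|f_{S\cup W}\|\le\alpha\ \text{ for all }|W|\le k,\qquad|\ip{f}{d-v_S}|\le\alpha Y.
\end{equation}

The first-order optimality condition at $w$, tested against the indicator vector of $S$, is $\ip{g}{d-v_S}\le0$. Hence $\ip{d}{d-v_S}\le\alpha Y$. Moreover,
\[
2\ip{d}{d-v_S}=\|d\|^2+\|d-v_S\|^2-\|v_S\|^2=P^2+2\|d_{\Sc}\|^2+Y^2-R^2.
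\]
Since $Q\le\|d_{\Sc}\|$, we obtain
\begin{equation}\label{PQ}
P^2+2Q^2\le R^2+2\alpha Y-Y^2,
\end{equation}
which implies (i).

To bound $\alpha$, write $Y=E+t$ with $t\ge0$. By \eqref{PQ},
\[
X^2\le R^2+2\alpha E+2\alpha t-t^2\le(R+\alpha)^2.
\]
So $\alpha\le\delta(R+\alpha)+\sqrt{1+\delta}\|\eta'\|$, which is the stated bound.

For (ii), note that moving weight from an index $i$ with $w_i>0$ to an index $j$ with $w_j<1$ cannot lower the objective. Thus $u_ig_i\le u_jg_j$ for such pairs. As $0\le w_i\le1$, we get $z_ig_i\le|u_jg_j|$ for every $i$ and every $j\in\Lambda$. Pair the indices of $B$ with distinct indices of $\Lambda$, and put $V=\|u_\Lambda\|$. By \eqref{f} and $\|d_\Lambda\|\le V$,
\[
Q^2-\alpha Q\le\ip{z_B}{g}\le V\|g_\Lambda\|\le V(V+\alpha).
\]
This says $(Q+V)(Q-V-\alpha)\le0$, which proves (ii). \hfill$\Box$

\medskip
A suitable set $\Lambda$ always exists when $\delta$ is small, because $A$ has a nontrivial kernel.

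\begin{lemma}\label{small}
If $\delta\le1/8$, the set $\Lambda$ in Lemma \ref{relax} can be chosen so that
\[
\|u_\Lambda\|\le\sqrt{4\delta a\ip{h}{Mh}}+\noise.
\]
\end{lemma}
\emph{Proof.} Let $\ell=\lceil n/k\rceil$. As $m<n$, the matrix $\Delta$ has the eigenvalue $-1$. By \eqref{blocks}, $1\le\|\Delta\|\le\ell\delta$. Hence $\ell\ge8$ and $\sigma_1^2\le1+\ell\delta\le2\ell\delta$.

At least $n-3k>(\ell-4)k$ indices $j\notin S\cup T$ have $w_j<1$. On these indices $u$ equals $A^TNr$, where $r=\eta'-Ah$. The eigenvalues $\lambda\sigma_i^2/(\epsilon+\sigma_i^2)$ of $NAA^T$ are at most $a\sigma_1^2$, so $\|A^TNr\|^2\le a\sigma_1^2\ip{r}{Nr}$. Let $\Lambda$ consist of the $k$ such indices with the smallest $|u_j|$. Then
\[
\|u_\Lambda\|^2\le\frac{2\ell\delta a}{\ell-4}\ip{r}{Nr}\le4\delta a\ip{r}{Nr}.
\]
Finally, $\ip{r}{Nr}^{1/2}\le\ip{h}{Mh}^{1/2}+\sqrt b\,\|\eta'\|$. \hfill$\Box$

\begin{theorem}\label{rot}
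Let $\delta_{3k}\le\delta$ and let $\epsilon>0$ be arbitrary. Put $\chi=\delta/(1-\delta)$. The iterates of NTROT and of NTROTP satisfy
\[
\|x^{p+1}-x_S\|\le\rho\|x^p-x_S\|+\noise
\]
in each of the following cases.
\begin{itemize}
\item[(i)] $\delta<1/2$, with $\rho=\vartheta\sqrt{2(1+\chi^2)}$ and $\vartheta=\max\{1-a(1-\delta),\ b(1+\delta)-1\}$.
\item[(ii)] $\delta\le1/8$ and $\gamma:=2-a(1-\delta)-b(1+\delta)>0$, with
\[
\rho^2=\frac{1-abD}{D}\Big[\big(\chi+\sqrt{1+\chi^2}\big)^2+\frac{4\delta a}{\gamma}\Big].
\]
\end{itemize}
In particular, \eqref{goal} holds whenever $\rho<1$.
\end{theorem}
\emph{Proof.} The choice of $T^+$ gives $\|z_{S\setminus T^+}\|\le Q$. For NTROT we have $h^+=(d_S-z_{S\setminus T^+})+z_B$. For NTROTP we use $\|x_{S\setminus T^+}\|\le P+Q$ and Lemma \ref{pursuit}. The two algorithms therefore satisfy, respectively,
\begin{equation}\label{out}
\|h^+\|\le\sqrt{(P+Q)^2+Q^2}\qquad\text{and}\qquad\|h^+\|\le\frac{P+Q}{\sqrt D}+\noise.
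\end{equation}

Let $W$ attain the maximum defining $E$. Put $\Omega=S\cup T\cup W$, $R_0=\|(I-M_{\Omega\Omega})h\|$ and $Z=(P^2+2Q^2)^{1/2}$. By \eqref{vnoise}, $R\le R_0+\noise$. Lemma \ref{relax} then gives
\begin{equation}\label{Z}
\alpha\le\chi R_0+\noise,\qquad Z\le\sqrt{1+\chi^2}\,R_0+\noise.
\end{equation}
By \eqref{order}, the eigenvalues of $M_{\Omega\Omega}$ lie between $a'=a(1-\delta)$ and $b'=b(1+\delta)$.

(i) We have $(P+Q)^2+Q^2\le2Z^2$ and $(P+Q)^2\le\frac32Z^2\le2DZ^2$. So both algorithms satisfy $\|h^+\|\le\sqrt2Z+\noise$. The claim follows from \eqref{Z} and $R_0\le\vartheta\|h\|$.

(ii) We have $(P+Q)^2+Q^2=Z^2+2PQ\le(Z+Q)^2$. Combining \eqref{out}, \eqref{Z} and Lemmas \ref{relax}(ii) and \ref{small}, we find for both algorithms that
\[
\sqrt D\,\|h^+\|\le\big(\chi+\sqrt{1+\chi^2}\big)R_0+\sqrt{4\delta a\ip{h}{Mh}}+\noise.
\]
The identity $(1-s)^2+\gamma s=1-a'b'+(s-a')(s-b')$ shows that
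\[
R_0^2+\gamma\ip{h}{Mh}\le(1-abD)\|h\|^2.
\]
The Cauchy--Schwarz inequality completes the proof. \hfill$\Box$

\begin{corollary}\label{corrot}
For every $\epsilon>0$, NTROT and NTROTP satisfy \eqref{goal} if
\[
\delta_{3k}\le\frac2{(\sqrt\kappa+5)^2}\qquad\text{and}\qquad\lambda=\frac{2\sqrt\kappa}{\sqrt\kappa+2}\,(\epsilon+\sigma_m^2).
\]
\end{corollary}
\emph{Proof.} Put $s=\sqrt\kappa\ge1$ and $\delta=2/(s+5)^2\le1/18$. Then $b=2s/(s+2)$, $a=2/(s(s+2))$ and $ab\le4/9$. We have
\[
\gamma\ge\frac{4-2/s}{s+2}-2\delta\ge\frac3{2(s+2)},\qquad\frac{4a}\gamma\le\frac{16}{3s},\qquad
\frac{ab}\delta=2+\frac{12s+42}{(s+2)^2}\ge2+\frac6s.
\]
Apply Theorem \ref{rot}(ii), with $\ln(\chi+\sqrt{1+\chi^2})\le\chi$ and $\ln(1+t)\le t$. This gives
\begin{align*}
\frac{\ln\rho^2}{\delta}&\le-\frac{ab}\delta+2+\frac{4a}\gamma+\delta\Big(ab+\frac2{1-\delta}+\frac1D\Big)\\
&\le-\frac6s+\frac{16}{3s}+4\delta<0,
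\end{align*}
because $4\delta\le2/(5s)$. \hfill$\Box$

\begin{remark}\rm
All parameter choices admitted by Theorems 1--3 of \cite{MZ} are covered. Let $\delta$ be the RIC used in the theorem concerned. Those theorems assume $b\le1$, and their hypotheses bound the quantity $\delta+\sigma_1^2(1-a)$. Since $\sigma_1^2\ge1-\delta$, this quantity is at least $1-a(1-\delta)=\vartheta$. For NTOT it is below $\sqrt{1-\delta}$, so $a>\delta/(2-2\delta)\ge\delta^2/D$ and Theorem \ref{ot}(i) applies. For NTROT and NTROTP it is below $1/4$, so $\rho<1$ in Theorem \ref{rot}(i).
\end{remark}

\begin{remark}\rm
If $\sigma_1\le2\sigma_m$, then $\kappa\le4$ for every $\epsilon>0$. In this case $\delta_{2k}<1/\sqrt5$ suffices for NTOT, however small $\epsilon$ is. For the relaxed algorithms $\delta_{3k}\le0.15$ suffices, by Theorem \ref{rot}(i) with $a(1-\delta)+b(1+\delta)=2$.
\end{remark}

\section{Counterexamples and Sharp Thresholds}

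Throughout this section the measurements are exact. In Sections 4.1--4.3, the numbers $\epsilon,\lambda>0$ and $\sigma_1\ge\sigma_m\ge\sqrt2$ are arbitrary but fixed. They determine $a$, $b$ and $\kappa$.

\subsection{Reduction to small systems}

Let $G_1,G_2$ be positive semidefinite matrices indexed by a finite set $J$. Put
\[
G=G_1+G_2,\qquad H=aG_1+bG_2,\qquad\|\xi\|_G^2=\xi^TG\xi,
\]
and assume $\|G-I\|<1$. We first realize these data inside a large matrix.

\begin{lemma}\label{embed}
There is a sequence of matrices $A$, with $m<n$ and $n\to\infty$, whose extreme singular values are $\sigma_1,\sigma_m$ and which satisfy $(A^TA)_{JJ}=G$ and $M_{JJ}=H$. The entries of $A^TA-(G\oplus I)$ and of $M_{\overline JJ}$ tend to zero uniformly. In particular, $\delta_{3k}\le\|G-I\|+o(1)$ for fixed $k$.
\end{lemma}
\emph{Proof.} Fix $\sigma\ge\sqrt2$. Let $F_\sigma$ be $\sigma$ times the first $\lfloor\ell/\sigma^2\rfloor$ rows of a uniformly random orthogonal $\ell\times\ell$ matrix. Then $F_\sigma F_\sigma^T=\sigma^2I$. For a fixed unit vector $\xi$ and fixed $t>0$, the events $|\|F_\sigma\xi\|-1|>t$ and $|(F_\sigma\xi)_i|>t$ have exponentially small probability in $\ell$, by concentration on the sphere \cite[Chapter 5]{V}. Take a union bound over the vectors $e_i$ and $(e_i+e_j)/\sqrt2$. It shows that $F_\sigma$ can be chosen so that all entries of $F_\sigma$ and of $F_\sigma^TF_\sigma-I$ are uniformly $o(1)$ as $\ell\to\infty$.

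Put $F=F_{\sigma_1}\oplus F_{\sigma_m}$ and $L=FF^T=\sigma_1^2I\oplus\sigma_m^2I$. Let $C$ have $|J|$ columns, with $G_1^{1/2}$ in the first $|J|$ rows of the first block, $G_2^{1/2}$ in the first $|J|$ rows of the second block, and zeros elsewhere. Then $C^TC=G$ and $CC^T\preceq2I\preceq L$. Define
\[
A=\big[\,C,\ \ (L-CC^T)^{1/2}L^{-1/2}F\,\big].
\]
We have $AA^T=L$, so $N=aI\oplus bI$ and $M_{JJ}=H$.

The factor in front of $F$ differs from $I$ only in a fixed block on the $2|J|$ distinguished rows. The entries of $F$ in those rows are $o(1)$. Hence this factor moves each column of $F$ by $o(1)$ in norm, and the remaining claims follow. \hfill$\Box$

\medskip
Now fix a $k$-sparse $x\in\R^J$. Each algorithm has a small model on $\R^J$. Given a $k$-sparse $\xi\in\R^J$, put $u=\xi+H(x-\xi)$. Let $z=u\otimes w$ minimize $\|z-x\|_G$ subject to $\mathbf e^Tw\le k$, where $w\in\{0,1\}^J$ for NTOT and $w\in[0,1]^J$ otherwise. Let $T\subseteq J$, $|T|\le k$, be any set for which $z_T$ is a best $k$-term approximation of $z$. A \emph{successor} of $\xi$ is any vector obtained as follows:
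\begin{itemize}
\item for NTOT, the vector $z$;
\item for NTROT, the vector $z_T$;
\item for NTROTP, the vector supported in $T$ that is nearest to $x$ in $\|\cdot\|_G$.
\end{itemize}
A \emph{trap} is a nonempty compact set ${\cal K}$ of $k$-sparse vectors with $x\notin{\cal K}$, such that all successors of its points are interior to ${\cal K}$. The interior is taken relative to the set of $k$-sparse vectors in $\R^J$.

\begin{lemma}\label{transfer}
Suppose that the model has a trap ${\cal K}$. Take $A$ from Lemma \ref{embed} with $n$ sufficiently large, and extend vectors on $J$ by zeros. If the algorithm is applied to $y=Ax$ with $x^0\in{\cal K}$, then $x^p_J\in{\cal K}$ for all $p$.
\end{lemma}
\emph{Proof.} Consider a $k$-sparse iterate with $x^p_J\in{\cal K}$ and $\|x^p_{\overline J}\|\le1$. The estimates below are uniform over such iterates. Since $\|M\|\le\lambda$, the norm $\|u^p\|$ is bounded. So every feasible $z=u^p\otimes w$ has bounded $\ell_1$-norm, and
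\[
\|y-Az\|^2=\|z_J-x\|_G^2+\|z_{\overline J}\|^2+o(1).
\]
Some $k$ entries of $u^p$ outside $J$ are $O(n^{-1/2})$. Using them, any weights on $J$ with sum at most $k$ can be completed to a feasible $w$ with $\|z_{\overline J}\|=o(1)$.

It follows that an optimal $w$ has $\|z_{\overline J}\|=o(1)$. Moreover, $w_J$ is optimal up to $o(1)$ in value for the model problem with the vector $u^p_J$. For NTROTP, the normal equations on $T^+$ differ by $o(1)$ from those for $G\oplus I$. In all three cases, therefore, $\|x^{p+1}_{\overline J}\|\le t_n$ for some sequence $t_n\to0$.

We claim that for large $n$ one iteration preserves the conditions $x^p_J\in{\cal K}$ and $\|x^p_{\overline J}\|\le t_n$. Otherwise, for infinitely many $n$ there is such an iterate with $x^{p+1}_J\notin{\cal K}$. Pass to a subsequence along which $x^p_J\to\xi\in{\cal K}$, the weights $w_J$ converge, and the selected indices in $J$ are constant. Then $u^p_J\to\xi+H(x-\xi)$, and the limiting weights are optimal in the model. Thus $x^{p+1}_J$ converges to a successor of $\xi$. That successor is interior to ${\cal K}$, which is a contradiction. \hfill$\Box$

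\medskip
We say that an algorithm \emph{fails at level $\delta$} if there are a matrix $A$ with the given extreme singular values and $\delta_{3k}\le\delta$, and $k$-sparse vectors $x,x^0$, such that $\inf_p\|x^p-x\|>0$ however ties are broken.

The conditions on $\delta$ in the next two theorems are strict, so $\delta$ may first be decreased slightly. By Lemmas \ref{embed} and \ref{transfer}, it then suffices to find a trap with $\|G-I\|\le\delta$.

\subsection{Failure of NTOT}

\begin{theorem}\label{failot}
If $k\ge2$ and $\min\{7/9,\sqrt{2\kappa-1}/\kappa\}<\delta<1$, then NTOT fails at level $\delta$.
\end{theorem}
\emph{Proof.} We begin with a trap for short steps. On $J=\{1,\dots,k+1\}$ take
\[
G=G_1=\begin{pmatrix}g_1&g_0\\g_0&g_2\end{pmatrix}\oplus I,\qquad
x=(1,0,2,\dots,2),\qquad\xi^*=(0,g_0/g_2,2,\dots,2),
\]
where $g_0\ne0$. Put $s=g_1-g_0^2/g_2$, and suppose that
\begin{equation}\label{short}
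g_1(1-as)^2>s,\qquad a\max\{1,g_2\}<2.
\end{equation}
At $\xi^*$ we have $u=\xi^*+as\,e_1$, and at least one index must be omitted. Omitting only index $1$ gives squared error $s$. Omitting only index $2$ gives $g_1(1-as)^2>s$, and omitting both gives $g_1>s$. Omitting any later index costs at least $4>s$.

So near $\xi^*$, only index $1$ is omitted. On the support of $\xi^*$, the iteration then multiplies $\xi-\xi^*$ by $\operatorname{diag}(1-ag_2,1-a,\dots,1-a)$, which is a strict contraction. A small closed ball around $\xi^*$ in that coordinate subspace is a trap.

\emph{The case $\delta>7/9$.} If $a<9/8$, take $(g_1,g_2,g_0)=(2/3,\,4/3,\,\sqrt{40}/9)$. Then $\|G-I\|=7/9$, $s=8/27$ and $1-as>2/3$, so \eqref{short} holds.

If $a\ge9/8$, take $|J|=1$, $G=G_1=1+\delta$ and $x=1$. For $\xi$ near $0$ we have $u>2$, so the only successor is $0$. A small closed interval around $0$ is a trap.

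\emph{The case $\delta>\sqrt{2\kappa-1}/\kappa$.} Put $c=1/\kappa$. The hypothesis says that $D<(1-c)^2$. If $b\le1$, then $a\le c$, and \eqref{short} holds with $g_1=g_2=1$, $g_0=\delta$ and $s=D$.

Suppose that $b>1$. On $J=\{1,2\}$ take
\[
G=\begin{pmatrix}1&-\delta\\-\delta&1\end{pmatrix},\qquad x=(1,\ \delta+t/2),\qquad\hat u=(0,t).
\]
Then $\|x\|_G^2=D+t^2/4$, and
\begin{equation}\label{quad}
\hat u^TG^{-1}\hat u-(1+c)\hat u^Tx+c\|x\|_G^2=\Big(\frac1D-\frac12-\frac c4\Big)t^2-(1+c)\delta t+cD.
\end{equation}
This quadratic has discriminant $\delta^2-2c+c^2>0$, and both roots are positive. Fix $t>0$ that makes it negative.

We have $\|x-t'e_2\|_G^2=D+(t'-t/2)^2>\|x\|_G^2$ for $t'>t$. Increase $\hat u_2$ slightly, and then give $\hat u_1$ a sufficiently small nonzero value with $\hat u_1(Gx)_1\le0$. The left side of \eqref{quad} stays negative, and now
\begin{equation}\label{worse}
\|x-\hat u_W\|_G>\|x\|_G\quad\text{for every nonempty }W\subseteq J.
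\end{equation}
The negativity of the left side of \eqref{quad} means that
\[
\big\|G^{-1/2}\hat u-\tfrac{1+c}2G^{1/2}x\big\|<\tfrac{1-c}2\|G^{1/2}x\|.
\]
Adding a suitable multiple of a reflection to $\frac{1+c}2I$ therefore gives a symmetric $K$ with $cI\preceq K\preceq I$ and $KG^{1/2}x=G^{-1/2}\hat u$. Set
\[
G_1=\frac{G^{1/2}(I-K)G^{1/2}}{1-c},\qquad G_2=\frac{G^{1/2}(K-cI)G^{1/2}}{1-c}.
\]
Then $G_1+G_2=G$ and $Hx=b\hat u$. By convexity, \eqref{worse} remains true with $b\hat u$ in place of $\hat u$. So every $\xi$ near $0$ has the single successor $0$, and a small closed disc around $0$ is a trap. \hfill$\Box$

\subsection{Failure of NTROT and NTROTP}

\begin{theorem}\label{failrot}
Let $\kappa>5$ and $2/(\kappa-3)<\delta<1$. There is a number $k_0$, depending only on $\delta$ and $\kappa$, such that NTROT and NTROTP both fail at level $\delta$ for all $k\ge k_0$.
\end{theorem}
\emph{Proof.} Put $a_0=2/(\kappa-1)<1/2$. The hypothesis says that $a_0<\delta(1-a_0)$.

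\emph{Short steps: $a\le a_0$.} On $J=\{1,\dots,k+1\}$ take
\[
G=G_1=\begin{pmatrix}1&\delta\\\delta&1\end{pmatrix}\oplus I,\qquad x=(1,0,1,\dots,1).
\]
Fix $t$ with $a_0<t<\delta(1-a_0)$. Put $\omega=t\,(\delta(1-a_0)-t)\in(0,1/4)$ and $\mu_0=\omega(1-\omega)$. We show that
\[
{\cal K}=\{\xi:\ \xi_1=0,\ \ t\le\xi_2\le1,\ \ 1-\omega\le\xi_i\le2\text{ for }i\ge3\}
\]
is a trap for both algorithms. For $\xi\in{\cal K}$ we have $u_1=a(1-\delta\xi_2)$, $u_2=(1-a)\xi_2+a\delta$, and $u_i=(1-a)\xi_i+a$ for $i\ge3$. Hence
\[
0<u_1\le a,\qquad t<u_2<1,\qquad1-\omega+a\omega\le u_i<2\quad(i\ge3).
\]

Put $\pi_j=u_j(G(x-z))_j$. The optimality conditions provide $\mu\ge0$ such that $\pi_j\le\mu$ if $w_j<1$, and $\pi_j\ge\mu$ if $w_j>0$. If $\mu>0$, then $\mathbf e^Tw=k$, that is, $\sum_j(1-w_j)=1$.

We claim that $z_2>t$ and $z_i>1-\omega$ for all $i\ge3$. If $z_2\le t$, then $w_2<1$ and $\pi_2=u_2(\delta(1-z_1)-z_2)\ge\omega$. If $z_i\le1-\omega$, then $w_i<1$ and $\pi_i\ge(1-\omega)\omega$. In either case $\mu\ge\mu_0$, so $w_1=\sum_{j\ge2}(1-w_j)>0$. Consequently $a\ge\pi_1\ge\mu_0$.

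For $k\ge3$, some index $j\ge3$ has $1-w_j\le1/(k-1)<1$. Put $\omega'=\omega(1-\mu_0)$. Then $u_j\ge1-\omega'\ge1/2$, and
\[
\mu_0\le\pi_j=u_j(1-u_j)+u_j^2(1-w_j)\le\omega'(1-\omega')+\frac4{k-1}.
\]
Since $\omega'(1-\omega')<\mu_0$, this is impossible when $k$ is large in terms of $\delta$ and $\kappa$. The claim follows.

As $0\le z_1\le a_0$, the selected set is $\{2,\dots,k+1\}$. The NTROT successor is interior to ${\cal K}$ by the claim and $z\le u$. The NTROTP successor is $(0,\delta,1,\dots,1)$, which is also interior.

\emph{Long steps: $a>a_0$.} Now $c:=(b-a)/2>1$. Put $f=e_1-e_2$, $G_2=ff^T/2$ and $G_1=G-G_2$. Both matrices $G$ below satisfy $Gf=f$, so $G_1\succeq0$ and $H=aG+cff^T$.

For NTROT take $J=\{1,2\}$, $G=I$ and $x=(1,1)$. At $\xi=e_1$ we have $u=(1-c,\ a+c)$. Near $e_1$, therefore, $u_1<0$ and $u_2>1$, and the successor is $e_2$. By symmetry, points near $e_2$ have the successor $e_1$. Two small closed discs around $e_1$ and $e_2$ form a trap.

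For NTROTP take $J=\{1,\dots,k+1\}$, $\nu=\delta/2$ and
\[
G=I+\nu(e_1+e_2)e_3^T+\nu e_3(e_1+e_2)^T,\qquad x=(1,1,0,1,\dots,1).
\]
Then $\|G-I\|=\sqrt2\,\nu<\delta$. Put $s=\nu/(1-\nu^2)$, $\theta=1-\nu s>0$ and
\[
\xi=(\theta,0,s,1,\dots,1),\qquad\xi'=(0,\theta,s,1,\dots,1).
\]
One checks that $G(x-\xi)=\theta e_2$, $G(x-\xi')=\theta e_1$ and $f^T(x-\xi)=-\theta$. At $\xi$ this gives
\[
u=(\theta(1-c),\ \theta(a+c),\ s,\ 1,\dots,1).
\]
The vector $\xi'$ is feasible, with weights $(0,\,1/(a+c),\,1,\dots,1)$. Every feasible $z$ satisfies $\ip{G(x-\xi')}{z-\xi'}=\theta z_1\le0$. So $\xi'$ is the optimal $z$.

The optimal $z$ is unique by strict convexity, and hence continuous in $u$. Since $\xi'$ has exactly $k$ nonzero entries, all points near $\xi$ select the support of $\xi'$. The pursuit step then returns $\xi'$, because $G(x-\xi')$ vanishes on that support. By symmetry, points near $\xi'$ have the successor $\xi$. Small closed neighborhoods of $\xi$ and $\xi'$ among the $k$-sparse vectors form a trap. \hfill$\Box$

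\subsection{Recovery thresholds}

Fix one of the algorithms and a number $\kappa\ge1$. The relevant RIC is $\delta_{2k}$ for NTOT and $\delta_{3k}$ for the other two. Call $\delta\in(0,1)$ \emph{admissible} if some stepsize rule $\lambda=\lambda(\delta,k,\epsilon,\sigma_1,\sigma_m)$ has the following property. Whenever the RIC of $A$ is at most $\delta$ and the ratio \eqref{kappa} equals $\kappa$, the algorithm recovers every $k$-sparse $x$ from $y=Ax$, starting from any $k$-sparse point. Let $\delta^*(\kappa)$ be the supremum of the admissible $\delta$.

\begin{theorem}\label{main}
\begin{itemize}
\item[(i)] For NTOT and every $\kappa\ge1$,
\[
\max\Big\{\frac1{\sqrt{\kappa+1}},\ \frac{\sqrt2}{\sqrt\kappa+5}\Big\}\le\delta^*(\kappa)\le\min\Big\{\frac79,\ \frac{\sqrt{2\kappa-1}}\kappa\Big\}.
\]
Moreover,
\[
\delta^*(1)=\lim_{\kappa\downarrow1}\delta^*(\kappa)=\frac79,\qquad\lim_{\kappa\to\infty}\sqrt\kappa\,\delta^*(\kappa)=\sqrt2.
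\]
\item[(ii)] For NTROT and for NTROTP,
\[
\delta^*(\kappa)\ge\frac2{(\sqrt\kappa+5)^2}\quad(\kappa\ge1),\qquad\delta^*(\kappa)\le\frac2{\kappa-3}\quad(\kappa>5).
\]
Moreover,
\[
\liminf_{\kappa\downarrow1}\delta^*(\kappa)\ge\frac12,\qquad\lim_{\kappa\to\infty}\kappa\,\delta^*(\kappa)=2.
\]
\end{itemize}
\end{theorem}
\emph{Proof.} The lower bounds are Corollaries \ref{corot} and \ref{corrot}. The upper bounds follow from Theorems \ref{failot} and \ref{failrot}, which hold for every $\lambda$ and for a range of $k$ independent of $\lambda$. Together these bounds give the limits as $\kappa\to\infty$.

If $\delta<7/9$, Theorem \ref{ot}(iii) applies with $b=9/8$ for all $\kappa$ close enough to $1$. If $\delta<1/2$ and $a=b=1$, Theorem \ref{rot}(i) has $\rho=\delta\sqrt{2(1+\chi^2)}<1$. By continuity, $\rho<1$ also holds for $b=1$ and all $\kappa$ close enough to $1$. \hfill$\Box$

\begin{remark}\rm
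Hard thresholding behaves differently. The method NSHTP of \cite{MZ0} performs the pursuit step on ${\cal L}_k(u^p)$, and no bound on the RIC guarantees its success once $\kappa>6$. To see this, apply Lemma \ref{embed} with $G=I_2$, $G_2=ff^T$ and $f=(1,2)/\sqrt5$, so that the RICs of any fixed order tend to zero. Take $k=1$, $x=e_1$ and $x^0=0$. Then $u^0/a$ has first entry $1+(\kappa-1)/5$, a larger second entry $2(\kappa-1)/5$, and remaining entries $o(1)$. Index $2$ is selected. As the first two columns of $A$ are orthogonal, the pursuit step returns $0$, for every stepsize.
\end{remark}

\section{Conclusion}

NTOT, NTROT and NTROTP admit stable recovery guarantees for every regularization parameter. For matrices with RIC at most $\delta$, the ratio $(\epsilon+\sigma_m^2)/(\epsilon+\sigma_1^2)$ may be as small as $(1+o(1))\delta^2/2$ for NTOT and $(1+o(1))\delta/2$ for the relaxed algorithms, as $\delta\to0$. Neither bound can be lowered in the worst case. For NTOT, the best constant over all parameters is $7/9$.

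The exact thresholds for intermediate $\kappa$ remain open, although for NTOT our two bounds differ by a factor of at most $3/2$. We do not claim that the constant $1/2$ for the relaxed algorithms is optimal. Sharpness refers to guarantees that hold from every $k$-sparse initial point, and the counterexamples do not settle the thresholds for the single initial point $x^0=0$.

\end{document}
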